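\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.8in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\bC}{\mathbf C^d}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bd}{\mathbf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Sampled and Noisy Feedback in Path-Dependent Controller--Stopper Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
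\maketitle

\begin{abstract}
Perninge recently showed that a finite-horizon, zero-sum controller--stopper game for a path-dependent, possibly degenerate stochastic differential equation keeps its value when the stopper sees only the state, continuously and without error. Under the same assumptions, with one sign corrected, we prove that both players can come arbitrarily close to the value using finitely many, sufficiently accurate readings of the state.

For bounded data that are Lipschitz in the path and $1/2$-H\"older in time (the barrier may also jump upward), we determine the worst-case order of the loss. With $n$ equidistant exact samples it is $\sqrt{\log n/n}$ for either player. For a stopper who observes the state in white noise of intensity $\eps$ it is $\eps^{1/2}(\log(1/\eps))^{1/2}$, and it drops to $\eps^{1/2}(\log(1/\eps))^{1/4}$ for Markovian data.
\end{abstract}

\section{Introduction}
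In a controller-stopper game one player steers a stochastic system and the other decides when to end it. Given a history $\bx$ at time $t$, the state solves the stochastic differential equation (SDE)
\begin{align}\label{sde}
X^{t,\bx;u}_s=\bx(s\wedge t)+\int_t^{s\vee t}a(s',X^{t,\bx;u},u_{s'})ds'+\int_t^{s\vee t}\sigma(s',X^{t,\bx;u},u_{s'})dW_{s'}.
\end{align}
The controller picks $u$ to minimize, and the stopper picks $\tau$ to maximize,
\[
J(t,\bx;u,\tau):=\E\Big[\psi(\tau,X^{t,\bx;u})+\int_t^\tau f(s,X^{t,\bx;u},u_s)ds\Big].
\]
We write $v(t,\bx):=\inf_u\sup_\tau J(t,\bx;u,\tau)$.

Markovian versions of the game were solved in \cite{KS,BH}, and the path-dependent game with controlled drift in \cite{KZ}. Controlled volatility was treated in \cite{BY,NZ}, where the applications to SDEs require non-degeneracy. Perninge removed this requirement, first for a stopper who sees the control \cite{P1}, and then for one who sees only the state \cite{P2}. The main theorem of \cite{P2} says that the latter game has value $v$ and that the first contact rule
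\begin{align}\label{contact}
\tau^{F,*}_t(\bx):=\inf\{s\ge t:v(s,\bx)=\psi(s,\bx)\}
\end{align}
is optimal.

The rule \eqref{contact} needs an uninterrupted and error-free record of the state. The controller in \cite{P2}, moreover, still sees the driving noise. We remove both demands and measure what is lost.
\begin{itemize}
\item Under the assumptions of \cite{P2} (see Remark~\ref{rem:sign}), each player can secure $v$ up to any tolerance from finitely many readings of the state. The readings may contain sufficiently small adversarial errors, and the opponent may be fully informed.
\item For bounded Lipschitz data (Assumption~\ref{ass:lip}), $n$ exact samples cost either player at most $C\sqrt{\log n/n}$.
\item For the same data, white observation noise of intensity $\eps$ costs the stopper at most $C\eps^{1/2}(\log(1/\eps))^{1/2}$. If the data are Markovian, a sequential test lowers the power of the logarithm to $1/4$.
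\end{itemize}
All four rates are optimal over the respective classes of data. We give no rate for a controller with noisy observations.

Feedback strategies with finitely many changes of action appear in \cite{Sirbu}. The closest quantitative results that we know of concern time discretization. For Markovian control problems, Krylov \cite{Krylov} obtained order $1/6$, which was raised to $1/4$ in \cite{JPR}. For path-dependent control, order $1/8$ is proved in \cite{Tan} and order $1/4$ in \cite{BCLR}. Schemes for games with stopping are analyzed in \cite{BMZ,GD}. Our problem has an additional difficulty: the coefficients depend on parts of the path that the player never sees, while the opponent does see them.

Several ingredients of the proofs have older sources. The perturbed recursions in Section~\ref{sec:proof} are a form of Krylov's shaking of coefficients \cite{Krylov}, and the rounding of controls follows the linear dependence argument of B\'ar\'any and Grinberg \cite{BG}. The coupling is a conditionally Gaussian filter \cite{LS}, related to smoothing by the remaining variance in martingale limit theorems \cite{Bolt}. The test in Section~\ref{sec:noise} is modeled on Wald's \cite{Wald}, and the matching lower bound adapts an argument from change detection \cite{Lorden,Lai}.

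\medskip
\textbf{Outline} Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:main} states the results and reduces those on sampling to one proposition, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:noise} treats white noise, and Section~\ref{sec:sharp} contains the lower bounds. No result of \cite{P1,P2} is used.

\section{Preliminaries}\label{sec:prel}
\subsection{Probabilistic setup}
Let $(\Omega,\F,\mathbb F,\Prob)$ be any filtered probability space that satisfies the usual conditions and carries a $2d$-dimensional $\mathbb F$-Brownian motion $(W,\bar W)$. The component $W$ drives \eqref{sde}. The component $\bar W$ is needed only as observation noise.

\subsection{Notations}
\begin{itemize}
\item $\bC:=C([0,T];\R^d)$, $\|\bx\|_t:=\sup_{s\le t}|\bx(s)|$, and
\[\bd[(t,\bx),(t',\bx')]:=|t-t'|^{1/2}+\|\bx(\cdot\wedge t)-\bx'(\cdot\wedge t')\|_T.\]
\item $\U_t$ is the set of progressive processes on $[t,T]$ with values in a compact metric space $U$, and $\T_t$ is the set of $[t,T]$-valued stopping times. The feedback rules $\T^F_t$ are the $[t,T]$-valued stopping times of the coordinate filtration on $\bC$.
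\item The gap is $g:=v-\psi\ge0$. It vanishes at time $T$. When $(t,\bx)$ and $u$ are fixed, always with $t<T$, we write $X$ for the state, $J(u,\tau)$ for the payoff, and
\[S_s:=v(s,X)+\int_t^sf(s',X,u_{s'})ds'.\]
\item Given $n$, we put $h:=(T-t)/n$, $t_k:=t+kh$ and $r_h:=\sqrt{h\log(e+T/h)}$. Thus $r_h\le C\sqrt{\log n/n}$ for $n\ge2$.
\item For $y=(y_1,\dots,y_n)$, the path $\hat y$ equals $\bx$ on $[0,t]$, equals $y_k$ at $t_k$, and is linear between the dates. For $y_k=X_{t_k}$ we call this path $\hat X$.
\item We write $Z\prec r_h$ if $\E[Z^2]\le Cr_h^2$ and $\Prob[|Z|>Cr_h]\le Cr_h$. This property is preserved by sums. By a union bound, it holds for the maximum of at most $(n+1)^2$ variables with Gaussian tails of scale $C\sqrt h$.
\end{itemize}

\subsection{Assumptions}
The first assumption is in force throughout.
\begin{ass}\label{ass:gen}
The maps $a,\sigma,f$ on $[0,T]\times\bC\times U$ and $\psi$ on $[0,T]\times\bC$ are progressively measurable.
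\begin{enumerate}[i)]
\item $a$ and $\sigma$ have linear growth and are Lipschitz in $\bx$, uniformly in $(t,u)$. They are continuous in $u$, uniformly on bounded sets.
\item $f$ and $\psi$ have polynomial growth in $\bx$. On bounded sets, $f$ is uniformly continuous in $(\bx,u)$, uniformly in $t$.
\item $\psi(\cdot,\bx)$ is right-continuous. For each $K$ there is a modulus $\varpi_K$ such that
\[\psi(t,\bx)-\psi(t',\bx')\le\varpi_K(\bd[(t,\bx),(t',\bx')])\quad\text{if }t\le t'\text{ and }\|\bx\|_t\vee\|\bx'\|_{t'}\le K.\]
\end{enumerate}
\end{ass}

\begin{rem}\label{rem:sign}
These are the assumptions of \cite{P2}, except that the difference in iii) is printed there with the opposite sign. The proofs in \cite{P2} use the upward jumps that our sign gives, as does \cite{BY}. The correction is necessary. For $T=2$, $f=0$ and $\psi(s,\bx)=s\one_{[0,1)}(s)$, the value at time $0$ is $1$, while \eqref{contact} earns $0$.
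\end{rem}

The rates require more.
\begin{ass}\label{ass:lip}
The maps $a,\sigma,f,\psi$ are bounded by $L$. For each $u$, the maps $a,\sigma,f$ are $L$-Lipschitz with respect to $\bd$. Condition iii) holds with $\varpi_K(z)=Lz$.
\end{ass}
Under Assumption~\ref{ass:lip}, constants depend only on $d,T,L$ unless we say otherwise.

\subsection{Preliminary estimates}
With $s,s'$ ranging over $[t,T]$, put
\[\omega_h:=\sqrt h+\sup_{|s-s'|\le h}|X_s-X_{s'}|,\qquad \Gamma:=\sup_{s,s'}\frac{|X_s-X_{s'}|}{\sqrt{|s-s'|+h}}.\]
We use the following standard consequences of linear growth. They hold uniformly over controls, probability spaces and compact sets of initial data: $\|X\|_T$ has bounded moments, the laws of $X$ are tight, and $\E[\omega_h^2]\to0$ as $h\to0$. Also, $v$ has polynomial growth.

\begin{lem}\label{lem:prel}
Under Assumption~\ref{ass:lip}, we have $\sqrt h\,\Gamma\prec r_h$ and $\omega_h\prec r_h$. The function $v$ is bounded and Lipschitz with respect to $\bd$, and
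\begin{align}\label{gap}
g(t',\bx')\le g(t,\bx)+C\bd[(t,\bx),(t',\bx')]\quad\text{for }t\le t'.
\end{align}
\end{lem}
\begin{proof}
By the exponential martingale inequality, the variables $\sup_{s\in[t_i,t_j]}|X_s-X_{t_i}|/\sqrt{t_j-t_i}$ have uniform Gaussian tails. A multiple of their maximum bounds $\Gamma$, and $\omega_h\le(1+2\Gamma)\sqrt h$.

Let $t\le t'$ and let $\bd$ be the distance between the initial data. Gronwall's lemma gives $\E\|X^{t,\bx;u}-X^{t',\bx';u}\|_T\le C\bd$. Hence $J(t,\bx;u,\tau)\le J(t',\bx';u,\tau\vee t')+C\bd$ for $\tau\in\T_t$, and $J(t',\bx';u,\tau)\le J(t,\bx;u,\tau)+C\bd$ for $\tau\in\T_{t'}$. So $v$ is Lipschitz, and \eqref{gap} follows from the condition on $\psi$.
\end{proof}

\section{Controller-stopper games with imperfect feedback}\label{sec:main}
A \emph{$\delta$-record} of $X$ is a sequence $y=(y_1,\dots,y_n)$, with $y_k$ an $\F_{t_k}$-measurable random vector, such that
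\[\Prob\big[\max_k|y_k-X_{t_k}|>\delta\big]\le\delta.\]
Nothing else is assumed about the errors. The stopper will use the first contact rule with a margin $\zeta>0$,
\[\tau_{n,\zeta}(y):=\min\{t_k:g(t_k,\hat y)\le\zeta\}.\]
A \emph{sampled policy} $\alpha$ is a sequence of Borel maps $\alpha_k(y_1,\dots,y_k)\in U$, $0\le k<n$. A control $u\in\U_t$ \emph{follows $\alpha$ with accuracy $\delta$} if $u_s=\alpha_k(y_1,\dots,y_k)$ on each $[t_k,t_{k+1})$, for some $\delta$-record $y$ of $X^{t,\bx;u}$. For $\delta=0$, solving \eqref{sde} step by step determines this control, which we call $u^\alpha$.

\begin{thm}\label{thm:gen}
Let Assumption~\ref{ass:gen} hold. For each $(t,\bx)$ and $\varrho>0$ there are $n$, $\delta>0$, $\zeta>0$ and a sampled policy $\alpha$ such that
\begin{align}
J(u,\tau)&\le v(t,\bx)+\varrho&&\text{for all $\tau\in\T_t$ and all $u$ that follow $\alpha$ with accuracy $\delta$},\label{gen-c}\\
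J(u,\tau_{n,\zeta}(y))&\ge v(t,\bx)-\varrho&&\text{for all $u\in\U_t$ and all $\delta$-records $y$ of $X^{t,\bx;u}$}.\label{gen-s}
\end{align}
Moreover, $\tau^{F,*}_t\in\T^F_t$ and $J(u,\tau^{F,*}_t(X^{t,\bx;u}))\ge v(t,\bx)$ for all $u\in\U_t$.
\end{thm}

\begin{rem}
The last assertion is the one proved in \cite{P2}, where payoffs are conditioned on $\F_t$. Neither $v$ nor our strategies depend on the probability space. The conditional inequalities therefore follow by working under $\Prob[\,\cdot\,|A]$ for $A\in\F_t$. Thus Theorem~\ref{thm:gen} contains Theorem~3.1 of \cite{P2}.
\end{rem}

\begin{thm}\label{thm:sample}
Under Assumption~\ref{ass:lip} there are $C,K$ such that, for all $(t,\bx)$ and $n\ge2$:
\begin{enumerate}[i)]
\item Some sampled policy $\alpha$ satisfies $J(u^\alpha,\tau)\le v(t,\bx)+C\sqrt{\log n/n}$ for all $\tau\in\T_t$.
\item If $\delta\ge0$ and $\zeta=K(\delta+r_h)$, then $J(u,\tau_{n,\zeta}(y))\ge v(t,\bx)-C(\delta+\sqrt{\log n/n})$ for all $u\in\U_t$ and all $\delta$-records $y$ of $X^{t,\bx;u}$.
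\end{enumerate}
\end{thm}

Next, let the stopper observe only
\[O^u_s:=\int_t^{s\vee t}X^{t,\bx;u}_{s'}ds'+\eps(\bar W_{s\vee t}-\bar W_t).\]
The controller may see $\bar W$. The stopper's loss is
\[\mathcal L_\eps(t,\bx):=v(t,\bx)-\sup_{\tau^F\in\T^F_t}\inf_{u\in\U_t}J(t,\bx;u,\tau^F(O^u)).\]
We call the data \emph{Markovian} if, at each time $s$, they depend on $\bx$ only through $\bx(s)$.

\begin{thm}\label{thm:noise}
Let Assumption~\ref{ass:lip} hold and let $0<\eps\le1/2$. Then $\mathcal L_\eps\le C\eps^{1/2}(\log(1/\eps))^{1/2}$. For Markovian data, $\mathcal L_\eps\le C\eps^{1/2}(\log(1/\eps))^{1/4}$.
\end{thm}

\begin{thm}\label{thm:sharp}
Let $T=1$, $L=8$ and $(t,\bx)=(0,0)$. There is a $c>0$ such that, for all large $n$ and small $\eps$, each of the following holds in some game with $d\le2$ that satisfies Assumption~\ref{ass:lip}. The game may depend on $n$ or $\eps$.
\begin{enumerate}[i)]
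\item Every sampled policy has $J(u^\alpha,T)\ge v(0,0)+c\sqrt{\log n/n}$.
\item Every stopping rule that uses only $X_{t_1},\dots,X_{t_n}$ secures at most $v(0,0)-c\sqrt{\log n/n}$.
\item $\mathcal L_\eps(0,0)\ge c\eps^{1/2}(\log(1/\eps))^{1/2}$.
\item The data are Markovian and $\mathcal L_\eps(0,0)\ge c\eps^{1/2}(\log(1/\eps))^{1/4}$.
\end{enumerate}
\end{thm}

The first two theorems rest on the following proposition, which is proved in the next section.

\begin{prop}\label{prop:key}
\begin{enumerate}[i)]
\item The function $v$ is continuous and does not depend on the probability space. If $u\in\U_t$, $\theta\in\T_t$ and $\theta\le\tau^{F,*}_t(X)$, then
\begin{align}\label{sub}
\E[S_t]\le\E[S_\theta].
\end{align}
Under Assumption~\ref{ass:lip}, the initial path in \eqref{sub} may be random and $\F_t$-measurable.
\item For every sufficiently large $n$, there are $\alpha$ and $\delta>0$ for which \eqref{gen-c} holds. Under Assumption~\ref{ass:lip}, Theorem~\ref{thm:sample}.i) holds.
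\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorems~\ref{thm:gen} and~\ref{thm:sample}]
Only the assertions about the stopper remain. Since $v$ is continuous, $g(\cdot,\bx)$ is right-continuous and lower semicontinuous. Its minimum over $[t,s]$ is therefore attained, and it equals an infimum over countably many times. Hence $\tau^{F,*}_t\in\T^F_t$, and $g(\tau^*,X)=0$ for $\tau^*:=\tau^{F,*}_t(X)$. For any $\tau\in\T_t$, \eqref{sub} gives
\begin{align}\label{loss}
v(t,\bx)-J(u,\tau)\le\E\big[g(\tau,X)+S_{\tau\wedge\tau^*}-S_\tau\big].
\end{align}
The choice $\tau=\tau^*$ proves the last assertion of Theorem~\ref{thm:gen}.

Now take $\tau=\tau_{n,\zeta}(y)$, and let $\bar\tau$ be the first date $t_k\ge\tau^*$. Under Assumption~\ref{ass:lip}, we have $\|\hat y-X\|_T+\omega_h\le C(\delta+r_h)$ outside an event of probability at most $\delta+Cr_h$. By \eqref{gap}, this bound implies $g(\bar\tau,\hat y)\le K(\delta+r_h)$ for a suitable $K$. Then $\tau\le\bar\tau\le\tau^*+h$, and the integrand in \eqref{loss} is at most $C(\delta+r_h)$. It is bounded on the exceptional event, so Theorem~\ref{thm:sample}.ii) follows.

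In the general case, let $\zeta=\varrho/3$. The integrands in \eqref{loss} are uniformly integrable. By tightness there is a compact $\mathcal K\subset\bC$ such that, for small $\delta$, the complement of $\{X\in\mathcal K,\ \max_k|y_k-X_{t_k}|\le\delta\}$ contributes at most $\varrho/3$. On this event, continuity of $v$ and Assumption~\ref{ass:gen}.iii) give $g(\bar\tau,\hat y)=o(1)$ and $g(\tau,X)\le\zeta+o(1)$, uniformly as $n\to\infty$ and $\delta\to0$. The oscillation of $S$ over intervals of length $h$ is also $o(1)$. So again $\tau\le\bar\tau$, and \eqref{gen-s} holds for all large $n$ and small $\delta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{sec:proof}
Samples of the state do not reveal the Brownian increments, so the controller cannot run an Euler scheme alongside the true system. We proceed in four steps.
\begin{enumerate}
\item We define two discrete games in which every Euler step may be perturbed at a quadratic cost. The upper one yields the sampled policy.
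\item We couple an arbitrary controlled state with a perturbed Euler chain.
\item We use the coupling to compare the discrete games with $v$.
\item We pass to general data by approximation.
\end{enumerate}
Assumption~\ref{ass:lip} is in force in the first three steps.

Once $v$ is known to be continuous, it suffices to prove \eqref{sub} when, for some $\zeta>0$,
\begin{align}\label{margin}
g(s,X)>\zeta\quad\text{for all }s\in[t,\theta).
\end{align}
Indeed, by lower semicontinuity the first times at which $g\le\zeta$ increase to $\tau^{F,*}_t(X)$ as $\zeta\downarrow0$, and $S$ is continuous with an integrable supremum.

\subsection{Two discrete approximations}
Let $\eta\sim N(0,hI)$ and let $\vartheta$ be an independent uniform variable. Let $\mathcal D$ be the separable space of square-integrable, $\R^d$-valued functions $\xi$ of $(\eta,\vartheta)$. For $\lambda>0$, put
\[\pi(\xi):=\lambda^{-1}\big(\E|\xi|^2+h^{-1}|\E\xi|^2\big).\]
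The path $\Phi_k(\bx,u,\xi)$ equals $\bx$ on $[0,t_k]$, is linear on $[t_k,t_{k+1}]$ with increment
\[ha(t_k,\bx,u)+\sigma(t_k,\bx,u)\eta+\xi,\]
and is constant afterwards. Set $w_n^\pm:=\psi(T,\cdot)$ and
\begin{align*}
c_k^+(\bx,u)&:=hf(t_k,\bx,u)+\sup_{\xi\in\mathcal D}\big\{\E[w^+_{k+1}(\Phi_k(\bx,u,\xi))]-\pi(\xi)\big\},\\
c_k^-(\bx,u)&:=hf(t_k,\bx,u)+\inf_{\xi\in\mathcal D}\big\{\E[w^-_{k+1}(\Phi_k(\bx,u,\xi))]+\pi(\xi)\big\},\\
w_k^\pm(\bx)&:=\max\big\{\psi(t_k,\bx),\ \min_{u\in U}c^\pm_k(\bx,u)\big\}.
\end{align*}
By induction, these functions are bounded by $L(1+T)$ and depend only on $\bx(\cdot\wedge t_k)$. They are continuous in $u$, and Lipschitz in $\bx$ with a constant that may depend on $n$. In particular, Borel minimizers exist. We let $\alpha_k(y_1,\dots,y_k)$ be a Borel minimizer of $c_k^+(\hat y,\cdot)$. Note that $w^-\le w^+$ and that $w^-$ is non-increasing in $\lambda$.

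Any square-integrable law of $(\eta,\xi)$ with first marginal $N(0,hI)$ is realized by an element of $\mathcal D$. Suppose that $Y$ and $u$ are measurable with respect to a $\sigma$-field $\HH$, that $\eta\sim N(0,hI)$ is independent of $\HH$, and that $\xi$ is square-integrable. Taking conditional laws, we get
\begin{align}
hf(t_k,Y,u)+\E[w^+_{k+1}(\Phi_k(Y,u,\xi))|\HH]&\le c_k^+(Y,u)+\pi(\xi|\HH),\label{step+}\\
hf(t_k,Y,u)+\E[w^-_{k+1}(\Phi_k(Y,u,\xi))|\HH]&\ge c_k^-(Y,u)-\pi(\xi|\HH),\label{step-}
\end{align}
where $\pi(\cdot|\HH)$ is formed with conditional expectations.

\begin{lem}\label{lem:stab}
We have $w_k^+(\bx)-w_k^-(\bx')\le C_0(\|\bx-\bx'\|_{t_k}+\lambda)$. The constant $C_0$ depends only on $T$ and on the Lipschitz constants of the data in $\bx$ at fixed times.
\end{lem}
\begin{proof}
Fix $\gamma>0$. Starting from $\bx$ and $\bx'$ at time $t_k$, build chains $Y$ and $Y'$ with the maps $\Phi_j$, using the same independent copies of $(\eta,\vartheta)$ for both. At step $j$, both chains use a minimizer $u_j$ of $c_j^-(Y',\cdot)$. Their perturbations $\xi_j$ and $\xi_j'$ are $\gamma$-optimal in $c_j^+(Y,u_j)$ and $c_j^-(Y',u_j)$. These can be chosen measurably from a countable dense subset of $\mathcal D$, and their costs are bounded.

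Let $\iota$ be the first $j\ge k$ with $w^+_j(Y)=\psi(t_j,Y)$, and put $\Pi:=\E\sum_{k\le j<\iota}(\pi(\xi_j)+\pi(\xi_j'))$. For $j<\iota$ we have $w_j^+(Y)\le c_j^+(Y,u_j)$ and $w_j^-(Y')\ge c_j^-(Y',u_j)$. Also $w_\iota^-(Y')\ge\psi(t_\iota,Y')$. Summing over $j$ gives
\[w_k^+(\bx)-w_k^-(\bx')\le C\E\|Y-Y'\|_{t_\iota}-\Pi+2n\gamma.\]
Split each perturbation into its conditional mean $m_j$ and a martingale difference, and note that $(\sum|m_j|)^2\le T\sum|m_j|^2/h$. Doob's inequality and Gronwall's lemma give
\[\E\|Y-Y'\|_{t_\iota}^2\le C(\|\bx-\bx'\|_{t_k}^2+\lambda\Pi).\]
Since $C\sqrt{\lambda\Pi}-\Pi\le C^2\lambda/4$, the claim follows as $\gamma\to0$.
\end{proof}

The next lemma allows both model errors and suboptimal actions.

\begin{lem}\label{lem:ver}
Let $u\in\U_t$ equal $u_k$ on $[t_k,t_{k+1})$. Let $X$ equal $\bx$ on $[0,t]$ and satisfy $dX_s=b_sds+\varsigma_sdW_s$ afterwards, with square-integrable progressive coefficients. Put
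\[\mathcal E:=\E\int_t^T\big(|b_s-a(s,X,u_s)|^2+|\varsigma_s-\sigma(s,X,u_s)|^2\big)ds,\qquad R_k:=c_k^+(\hat X,u_k)-\min_Uc_k^+(\hat X,\cdot).\]
Then, for every $\tau\in\T_t$,
\[\E\Big[\psi(\tau,X)+\int_t^\tau f(s,X,u_s)ds\Big]\le w_0^+(\bx)+\sum_k\E[R_k]+\frac{4(T+1)}{\lambda}\mathcal E+C\,\E\Big[\omega_h+\frac{\omega_h^2}\lambda\Big].\]
\end{lem}
\begin{proof}
Let $t_\iota$ be the first date not earlier than $\tau$. If $|s-t_k|\le h$, then $\bd[(s,X),(t_k,\hat X)]\le2\omega_h$. Since $\psi(t_k,\cdot)\le w_k^+$, the left-hand side is at most
\[\E\Big[w^+_\iota(\hat X)+\sum_{k<\iota}hf(t_k,\hat X,u_k)+C\omega_h\Big].\]
Apply \eqref{step+} with $\HH=\F_{t_k}$, $\eta=W_{t_{k+1}}-W_{t_k}$ and
\[\xi_k=\int_{t_k}^{t_{k+1}}(b_s-a(t_k,\hat X,u_k))ds+\int_{t_k}^{t_{k+1}}(\varsigma_s-\sigma(t_k,\hat X,u_k))dW_s.\]
By It\^o's isometry and the Cauchy--Schwarz inequality, $\lambda\sum_k\E[\pi(\xi_k|\F_{t_k})]\le4(T+1)\mathcal E+C\E[\omega_h^2]$. Now use $c_k^+(\hat X,u_k)\le w_k^+(\hat X)+R_k$ and sum over $k<\iota$.
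\end{proof}

\subsection{An auxiliary probability space}
Fix $u\in\U_t$ and an $\F_t$-measurable initial path. Write $a_s,\sigma_s,f_s$ for the coefficients evaluated at $(s,X,u_s)$. Put
\[\varphi_s:=(a_s,\sigma_s\sigma_s^\top,f_s,s)\in\R^p,\qquad p:=d+d^2+2.\]
For each step we first select a single action among those that $u$ has used by the end of that step.

\begin{lem}\label{lem:round}
There are $\F_{t_{k+1}}$-measurable times $s_k\in[t,t_{k+1}]$, $k<n$, such that
\[\max_{k\le n}\Big|h\sum_{j<k}\varphi_{s_j}-\int_t^{t_k}\varphi_sds\Big|\le Ch,\qquad h\sum_{k<n}|t_k-s_k|\le Ch.\]
\end{lem}
\begin{proof}
We construct random atomic measures $\mu_k$ of mass $p$ on $[t,t_k]$, with $\mu_0$ concentrated at $t$. Add $h^{-1}$ times Lebesgue measure on $[t_k,t_{k+1}]$ to $\mu_k$. The result has mass $p+1$. By Carath\'eodory's theorem, some measure with at most $p+1$ atoms in $[t,t_{k+1}]$ has the same mass and the same integral of $\varphi$. Since $\varphi$ is progressive and $\F_{t_{k+1}}$ is complete, the measurable selection theorem makes its atoms and weights $\F_{t_{k+1}}$-measurable. One atom $s_k$ has weight at least $1$. Remove a unit mass there to obtain $\mu_{k+1}$. Then
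\[h\sum_{j<k}\varphi_{s_j}-\int_t^{t_k}\varphi_sds=h\int\varphi\,d(\mu_0-\mu_k),\]
which proves the first bound. Its last coordinate gives $h\sum_k(t_{k+1}-s_k)\le Ch$. These terms are nonnegative, so the second bound follows.
\end{proof}

Extend the space by independent $N(0,hI)$ vectors $\eta_0,\dots,\eta_n$, and call the product measure $\hat\Prob$. Put
\[\G_k:=\F_{t_k}\vee\sigma(\eta_0,\dots,\eta_k),\qquad\HH_k:=\F_{t_{k+1}}\vee\sigma(\eta_0,\dots,\eta_k).\]
Let $Y$ equal $X$ on $[0,t]$ and be linear between the dates, with
\[Y_{t_{k+1}}-Y_{t_k}=ha_{s_k}+\sigma_{s_k}\eta_{k+1}.\]

\begin{lem}\label{lem:couple}
There is a probability $\Q\sim\hat\Prob$ that agrees with $\Prob$ on $\F_T$ and has the following properties. Under $\Q$, each $\eta_{k+1}$ is $N(0,hI)$ and independent of $\HH_k$, and $\|Y-X\|_T\prec r_h$.
\end{lem}
\begin{proof}
Put $M_s:=\int_t^s\sigma_{s'}dW_{s'}$, $N_k:=\sqrt\beta\,\eta_0+\sum_{j<k}\sigma_{s_j}\eta_{j+1}$ and
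\[\Sigma_k(s):=\beta hI+h\sum_{j<k}\sigma_{s_j}\sigma_{s_j}^\top-\int_t^s\sigma_{s'}\sigma_{s'}^\top ds',\qquad s\in[t_k,t_{k+1}\wedge T].\]
By Lemma~\ref{lem:round} we can choose the constant $\beta$ so that $hI\le\Sigma_k(s)\le2\beta hI$. Let $\mathfrak n_{k,s}$ be the density of $N(M_s,\Sigma_k(s))$. By It\^o's formula and the heat equation, $s\mapsto\mathfrak n_{k,s}(z)$ is a bounded martingale on $[t_k,t_{k+1}]$ for each $z$. Since $N_k$ is $\G_k$-measurable,
\[Z_k:=\prod_{j<k}\frac{\mathfrak n_{j,t_{j+1}}(N_j)}{\mathfrak n_{j,t_j}(N_j)}\]
is a positive $(\G_k)$-martingale. Define $d\Q:=Z_nd\hat\Prob$. The density $Z_{k+1}$ is $\HH_k$-measurable, which proves the assertion about $\eta_{k+1}$.

We claim that
\begin{align}\label{filter}
\hat\E[Z_k\phi(N_k)|\F_T]=\int\phi(z)\mathfrak n_{k,t_k}(z)dz\quad\text{for all Borel }\phi\ge0.
\end{align}
Fix $\omega\in\Omega$ and integrate over the $\eta_j$. The case $k=0$ is clear. Multiplication by the next factor of $Z$ replaces $\mathfrak n_{k,t_k}$ by $\mathfrak n_{k,t_{k+1}}$. Adding $\sigma_{s_k}\eta_{k+1}$ then convolves this density with $N(0,h\sigma_{s_k}\sigma_{s_k}^\top)$, which gives $\mathfrak n_{k+1,t_{k+1}}$. This proves \eqref{filter}.

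Taking $k=n$ and $\phi=1$ shows that $\Q=\Prob$ on $\F_T$. By \eqref{filter}, the $\Q$-law of $N_k-M_{t_k}$ is a mixture of centered Gaussians with covariance at most $2\beta hI$. Hence $\max_k|N_k-M_{t_k}|\prec r_h$. Finally, Lemma~\ref{lem:round} gives
\[\|Y-X\|_T\le Ch+|N_0|+\max_k|N_k-M_{t_k}|+\omega_h.\qedhere\]
\end{proof}

\subsection{Relating the discrete and continuous games}
In this subsection $\lambda=r_h$.

\begin{lem}\label{lem:sub}
There is a constant $K_0$ with the following property. Let $u\in\U_t$, let the initial path be $\F_t$-measurable, and let $t_\iota$ be a stopping time with values among the dates. Then
\[\E[w_0^-(X)]\le\E\Big[w^-_\iota(X)+\int_t^{t_\iota}f_sds\Big]+Cr_h,\]
provided that $w_k^-(X)>\psi(t_k,X)+K_0r_h$ for all $k<\iota$.
\end{lem}
\begin{proof}
Work under $\Q$. Put $D:=\|Y-X\|_T$ and $D_k:=\bd[(s_k,X),(t_k,Y)]$. Then $D_k\le D+(1+\Gamma)\sqrt{|t_k-s_k|+h}$. Lemmas~\ref{lem:prel}, \ref{lem:round} and~\ref{lem:couple} give
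\begin{align}\label{Dk}
\E^\Q\Big[h\sum_kD_k^2\Big]\le Cr_h^2.
\end{align}
The $k$-th step of $Y$ is of the form $\Phi_k(Y,u_{s_k},\xi_k)$, with noise $\eta_{k+1}$ and
\[\xi_k=h(a_{s_k}-a(t_k,Y,u_{s_k}))+(\sigma_{s_k}-\sigma(t_k,Y,u_{s_k}))\eta_{k+1}.\]
Thus $\pi(\xi_k|\HH_k)\le ChD_k^2/r_h$.

Let $\iota'$ be the smaller of $\iota$ and the first $k$ with $w_k^-(Y)=\psi(t_k,Y)$. For $k<\iota'$ we have $w_k^-(Y)\le c_k^-(Y,u_{s_k})$. Summing \eqref{step-} and using \eqref{Dk}, we obtain
\[\E[w_0^-(X)]\le\E^\Q\Big[w^-_{\iota'}(Y)+\sum_{k<\iota'}hf(t_k,Y,u_{s_k})\Big]+Cr_h.\]
By Lemma~\ref{lem:stab}, $|w_k^-(Y)-w_k^-(X)|\le C(D+r_h)$. If $\iota'<\iota$, it follows that $K_0r_h<C(D+r_h)$. For large $K_0$ this event has probability at most $Cr_h$, so we may replace $\iota'$ by $\iota$ at a cost of $Cr_h$. Replacing $w_\iota^-(Y)$ by $w_\iota^-(X)$ costs another $Cr_h$. By Lemma~\ref{lem:round}, the sum differs from $\int_t^{t_\iota}f_sds$ by at most $Ch+Lh\sum_kD_k$. We conclude from \eqref{Dk} and the equality $\Q=\Prob$ on $\F_T$.
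\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key} under Assumption~\ref{ass:lip}]
Let $\iota$ be the first $k$ with $w_k^-(X)\le\psi(t_k,X)+K_0r_h$. Lemma~\ref{lem:sub} gives $w_0^-(\bx)\le J(u,t_\iota)+Cr_h$ for every $u$, and hence $w_0^-(\bx)\le v(t,\bx)+Cr_h$. Apply Lemma~\ref{lem:ver} to $u^\alpha$, for which $\mathcal E=R_k=0$, and then Lemma~\ref{lem:stab}. With constants that grow from term to term,
\[v(t,\bx)\le\sup_\tau J(u^\alpha,\tau)\le w_0^+(\bx)+Cr_h\le w_0^-(\bx)+Cr_h\le v(t,\bx)+Cr_h.\]
This proves Theorem~\ref{thm:sample}.i). The same argument, started at $t_k$ with the same $h$, gives
\begin{align}\label{wv}
|w_k^\pm(\bx)-v(t_k,\bx)|\le Cr_h\quad\text{for all }k\text{ and }\bx.
\end{align}
In particular, $v$ does not depend on the probability space.

Now let $\theta$ satisfy \eqref{margin}, and let $t_\iota$ be the first date not earlier than $\theta$. By \eqref{wv}, the hypothesis of Lemma~\ref{lem:sub} holds for small $h$, and the lemma yields $\E[S_t]\le\E[S_{t_\iota}]+Cr_h$. Letting $h\to0$ proves \eqref{sub}. The bound \eqref{gen-c} is proved below for all data.
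\end{proof}

\subsection{General data}
We now use only Assumption~\ref{ass:gen}. Let $P_j$ project a path pointwise onto the ball of radius $j$. Let
\[A_j\phi(s,\bx,u):=j\int_{s-1/j}^s\phi(s'\vee0,\bx,u)ds'.\]
Put $a^m:=A_m[a(\cdot,P_m\cdot,\cdot)]$ and define $\sigma^m$ in the same way. Put $f^j:=A_j\tilde f^j$, where
\begin{align*}
\tilde f^j(s,\bx,u)&:=\inf_{\by}\big\{f(s,P_j\by,u)+K_j\|\bx-\by\|_s\big\},\\
\psi^j(s,\bx)&:=\sup_{s'\le s,\ \by}\big\{\psi(s',P_j\by)-K_j\bd[(s',\by),(s,\bx)]\big\}.
\end{align*}
We take $K_j$ so large that these two functions are within $1/j$ of $f(s,P_j\bx,u)$ and $\psi(s,P_j\bx)$. The function $\psi^j$ satisfies the one-sided Lipschitz condition, so it has right limits in time. For $s<T$ we replace it by its right limit, which preserves both properties.

The data $(a^m,\sigma^m,f^j,\psi^j)$ satisfy Assumption~\ref{ass:lip} for some $L$. Their growth constants are uniform in $j$ and $m$, and their Lipschitz constants in $\bx$ do not depend on $m$. Let $v^{j,m}$ be their value. Take suprema over controls, probability spaces and a compact set of initial data, and let $X$ be the original state. Then
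\begin{align*}
e_j&:=\sup\E\Big[\sup_s|\psi-\psi^j|(s,X)+\int_t^T|f-f^j|(s,X,u_s)ds\Big]\to0,\\
e'_m&:=\sup\E\int_t^T\big(|a-a^m|^2+|\sigma-\sigma^m|^2\big)(s,X,u_s)ds\to0.
\end{align*}
Indeed, tightness and the moment bounds confine $X$ to a compact set $\mathcal K$. Equicontinuity reduces $\mathcal K\times U$ to a finite net. At each point of the net, the time averages converge in $L^2(ds)$.

By Gronwall's lemma, the state $X^m$ for $(a^m,\sigma^m)$ satisfies $\E\|X^m-X\|_T^2\le Ce'_m$. Therefore
\begin{align}\label{vjm}
|v-v^{j,m}|\le e_j+C_j\sqrt{e'_m}
\end{align}
on the compact set of initial data. It follows that $v$ is continuous and does not depend on the probability space.

\begin{proof}[Proof of \eqref{sub}]
Let $\theta$ satisfy \eqref{margin}. Let $\theta'$ be the smaller of $\theta$ and the first contact time of $v^{j,m}$ and $\psi^j$ along $X^m$. Then \eqref{sub} holds at $\theta'$ for the approximating data. Let $m\to\infty$ and then $j\to\infty$. The processes $v^{j,m}(\cdot,X^m)$ and $\psi^j(\cdot,X^m)$ converge uniformly, in probability, to $v(\cdot,X)$ and $\psi(\cdot,X)$, and the integrals of the running reward converge likewise. By \eqref{margin}, $\Prob[\theta'\ne\theta]\to0$. Uniform integrability gives \eqref{sub}.
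\end{proof}

\begin{proof}[Proof of \eqref{gen-c}]
Build $w^\pm$ and $\alpha$ from the approximating data, with a fixed $\lambda>0$. Once $r_h\le\lambda$, Lemma~\ref{lem:stab}, monotonicity of $w^-$ in $\lambda$, and \eqref{wv} give
\[w_0^+(\bx)\le v^{j,m}(t,\bx)+C_j\lambda+C_{j,m}r_h.\]
Let $u$ follow $\alpha$ with accuracy $\delta$. Apply Lemma~\ref{lem:ver}, for the approximating data, to the original state $X^{t,\bx;u}$. Here $\mathcal E\le e'_m$. Since $u_k$ minimizes $c_k^+(\hat y,\cdot)$ and $c_k^+$ is bounded and Lipschitz, we have $\sum_k\E[R_k]\le C_{j,m,n}\delta$. Together with \eqref{vjm}, this gives
\[J(u,\tau)-v(t,\bx)\le2e_j+C_j\lambda+C_j\sqrt{e'_m}+\frac{4(T+1)}\lambda e'_m+C_{j,m}\E\Big[r_h+\omega_h+\frac{\omega_h^2}\lambda\Big]+C_{j,m,n}\delta.\]
Choose $j$, $\lambda$, $m$, $n$ and $\delta$ in this order.
\end{proof}

\section{Application to observation in white noise}\label{sec:noise}
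We prove Theorem~\ref{thm:noise}. Payoffs are bounded, so we may assume that $\eps$ is small.

\subsection{Path-dependent data}
If $T-t<\eps$, stopping at $T$ loses at most $C\sqrt\eps$ by Lemma~\ref{lem:prel}. Otherwise choose $n\ge2$ with $\eps/2\le h\le\eps$, and put $y_k:=(O^u_{t_k}-O^u_{t_{k-1}})/h$. Then
\[\max_k|y_k-X_{t_k}|\le\omega_h+2\max_k|\bar W_{t_k}-\bar W_{t_{k-1}}|\prec r_h.\]
So $y$ is a $Cr_h$-record for every control. The proof of Theorem~\ref{thm:sample}.ii) bounds the loss by $Cr_h\le C\sqrt{\eps\log(1/\eps)}$.\qed

\subsection{Markovian data}
Here $g$ is a function of $(s,z)\in[0,T]\times\R^d$. Applying \eqref{gap} to constant paths gives
\begin{align}\label{gapM}
g(s',z')\le g(s,z)+C(\sqrt{s'-s}+|z'-z|)\quad\text{for }s\le s'.
\end{align}
A threshold rule might be triggered mainly by rare, fast excursions that end far from the contact set. We avoid this with a test for which the error \emph{on acceptance} can be bounded.

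For a small constant $\kappa_0>0$ to be fixed below, put
\[m:=\lceil\log_2(1/\eps)\rceil,\qquad b:=2^m,\qquad\kappa:=\frac{\kappa_0}{m+1},\qquad r:=\eps^{1/2}\kappa^{-1/4},\qquad\Delta:=\kappa r^2.\]
Then $\eps=r\sqrt\Delta$, and we may assume $r\le1$. We must show that $\mathcal L_\eps\le Cr$.

Let $\Delta':=b^{-6}\Delta$ and $H:=(m+1)\Delta+\Delta'$, so that $\sqrt{\kappa_0}\,\eps\le H\le2\kappa_0r^2$. Divide time into windows with endpoints $T_j:=(t+jH)\wedge T$.

Let $\gamma\sim N(0,I)$ and choose $R\ge4$ with $\Prob[|\gamma|>R/4]\le1/40$. Fix a smooth $F:\R^d\to[1/4,4]$ that equals $4$ on $\{|x|\le R\}$ and $1/4$ outside a compact set. For a constant $K_1$ to be fixed below, put $\nu_i:=K_1\kappa(i-1)$. We will arrange that $K_1\kappa_0\le1/8$, so that $\nu_i\le1/8$ for $i\le m+1$.

\medskip\noindent\emph{The test.} In a complete window $[s,s+H]$, form the averages
\[y_i:=\frac{O^u_{s+(i+1)\Delta}-O^u_{s+i\Delta}}\Delta=\frac1\Delta\int_{s+i\Delta}^{s+(i+1)\Delta}X_{s'}ds'+r\gamma_i,\qquad0\le i\le m.\]
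The $\gamma_i$ are normalized increments of $\bar W$. Put $z:=y_0$, $\Lambda_1:=1$ and
\[F_i:=F((y_i-z)/r)+\nu_i,\qquad\Lambda_{i+1}:=\Lambda_iF_i,\qquad1\le i\le m.\]
Let $\iota$ be the first $i$ with $\Lambda_i\ge b$, or $m+1$ if there is none. Then $\Lambda_\iota\le5b$.

The last piece of the window, of length $\Delta'$, serves as a coin. Let $V$ be the standard normal distribution function evaluated at the first coordinate of
\[(O^u_{s+H}-O^u_{s+H-\Delta'}-\Delta'z)/(\eps\sqrt{\Delta'}).\]
The window is \emph{accepted} on the event
\[A:=E\cap\{V\le\Lambda_\iota/(5b)\},\qquad E:=\{g(s,z)\le K_2r\},\]
where $K_2$ is fixed in Step 3. Let $\tau$ be the end of the first accepted window, or $T$ if there is none. This is a feedback rule applied to $O^u$. Fix $u\in\U_t$.

\medskip\noindent\emph{Step 1: a supermartingale.} Put $G(x):=\E[F(x+\gamma)]$. Choose a smooth $q\ge0$ that vanishes where $G>1/2$ and equals $|x|$ for large $|x|$. Define
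\[\Psi_i(x):=1-\nu_i-G(x)+q(x),\qquad x_i:=(X_{s+i\Delta}-z)/r.\]
The first two derivatives of $\Psi_i$ are bounded, and so is $\Psi_i(x)-|x|$. We claim that $\Lambda_i\Psi_i(x_i)$, $1\le i\le m+1$, is a supermartingale for the filtration $(\F_{s+i\Delta})$.

Write $\E_i$ for the corresponding conditional expectation. Let $o_i$ be the oscillation of $X/r$ on $[s+i\Delta,s+(i+1)\Delta]$, so that $\E_i[o_i^2]\le C\kappa$. Put $F_i^0:=F(x_i+\gamma_i)+\nu_i$ and $\chi:=1-\nu_i-G(x_i)$. Then
\[|F_i-F_i^0|\le Co_i,\qquad\E_i[F_i^0]=1-\chi,\qquad|\E_i[F_i^0(x_{i+1}-x_i)]|\le C\Delta/r\le C\kappa.\]
For the last bound, note that $F_i^0-\E_i[F_i^0]$ is a stochastic integral against $\bar W$. It is therefore orthogonal to the martingale part of $X$.

Expanding $\Psi_{i+1}=\Psi_i-K_1\kappa$ to second order at $x_i$, and using $F_i\ge1/4$, we get
\[\E_i[F_i\Psi_{i+1}(x_{i+1})]-\Psi_i(x_i)\le-\chi\Psi_i(x_i)+C_1\sqrt\kappa\,|\Psi_i(x_i)|+C_1\kappa-K_1\kappa/4.\]
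The constant $C_1$ does not depend on $K_1$ or $\kappa_0$, as long as $\nu_i\le1/8$ and $\kappa_0\le1$. Now $\Psi_i(x_i)=\chi+q(x_i)$, and $\chi\ge3/8$ whenever $q(x_i)>0$. If $C_1\sqrt\kappa\le3/8$, the first two terms on the right are therefore at most
\[-\chi^2+C_1\sqrt\kappa\,|\chi|\le C_1^2\kappa/4.\]
The claim follows with $K_1:=C_1^2+4C_1$ and any sufficiently small $\kappa_0$.

\medskip\noindent\emph{Step 2: the gap at $\tau$.} The variable $\Theta:=\sup_{s'\in[s,s+H]}|X_{s'}-z|/r$ satisfies $\E[\Theta^2|\F_s]\le C$. Define $V^0$ like $V$, but from the normalized increment of $\bar W$ alone, and let $A^0$ be the corresponding acceptance event. Then $V^0$ is uniform and independent of $\F_{s+H-\Delta'}$, and $|V-V^0|\le b^{-3}\Theta$. Hence
\begin{align}\label{coin}
\Prob[A\triangle A^0|\F_s]\le2b^{-2}+\Prob[\Theta>b|\F_s]\le Cb^{-2}.
\end{align}
The event $E$ belongs to $\F_{s+\Delta}$, and $\E[|x_{m+1}-x_\iota|\,|\F_{s+\iota\Delta}]\le C$. Optional stopping in Step 1 gives
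\begin{align*}
\E[|x_{m+1}|\one_{A^0}|\F_s]&=\frac1{5b}\E[\one_E\Lambda_\iota|x_{m+1}|\,|\F_s]
\le\frac1{5b}\E[\one_E\Lambda_\iota(\Psi_\iota(x_\iota)+C)|\F_s]\\
&\le\frac1{5b}\E[\one_E\Psi_1(x_1)|\F_s]+C\Prob[A^0|\F_s]\le\frac Cb+C\Prob[A^0|\F_s].
\end{align*}
The displacement of $X/r$ over the last piece has conditional mean at most $C/b$. Using \eqref{coin}, the Cauchy--Schwarz inequality and \eqref{gapM}, we conclude that
\[\E[g(s+H,X_{s+H})\one_A|\F_s]\le Cr\big(\Prob[A|\F_s]+1/b\big).\]
Multiply by $\one_{\{\tau>s\}}$, take expectations and sum over the complete windows. There are at most $T/H\le Cb$ of them, and $g(T,\cdot)=0$. Therefore
\begin{align}\label{gtau}
\E[g(\tau,X_\tau)]\le Cr.
\end{align}

\noindent\emph{Step 3: few contacts are missed.} Let $\theta_j$ be the smaller of $T_{j+1}$ and the first contact time from $T_j$ onward. Suppose that $\theta_j<T_{j+1}$ and that the next window is complete. For that window, consider the following three events:
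\begin{itemize}
\item $X$ stays within $r$ of $X_{\theta_j}$ on $[\theta_j,T_{j+2}]$;
\item $|\gamma_0|\le R/4$;
\item at least $3m/4$ of $\gamma_1,\dots,\gamma_m$ have norm at most $R/4$.
\end{itemize}
Given $\F_{\theta_j}$, they fail with probability at most $C\kappa_0$, $1/40$ and $1/10$, by Markov's inequality. For small $\kappa_0$, they all occur with probability at least $3/4$.

In that case, \eqref{gapM} shows that $E$ occurs if $K_2$ is a large enough constant. Also $|y_i-z|/r\le2+R/2\le R$ for at least $3m/4$ indices, so $\prod_iF_i\ge4^{m/2}=b$ and $\Lambda_\iota\ge b$. By \eqref{coin}, the window is accepted with conditional probability at least $3/20-Cb^{-2}\ge1/10$.

If the next window is incomplete, then $\tau\le T_{j+2}=T$ anyway. Thus
\begin{align}\label{miss}
\sum_j\Prob[T_j<\tau,\ \theta_j<T_{j+1}]\le10\sum_j\Prob[T_j<\tau\le T_{j+2}]\le20.
\end{align}

\noindent\emph{Step 4: conclusion.} Apply \eqref{sub} from time $T_j$, with $\theta=\theta_j$ on $\{T_j<\tau\}$ and $\theta=T_j$ elsewhere. Since $v$ is Lipschitz,
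\[\E[(S_{T_{j+1}}-S_{T_j})\one_{\{T_j<\tau\}}]\ge\E[(S_{T_{j+1}}-S_{\theta_j})\one_{\{T_j<\tau\}}]\ge-C\sqrt H\,\Prob[T_j<\tau,\ \theta_j<T_{j+1}].\]
By \eqref{miss}, $\E[S_\tau]\ge v(t,\bx)-Cr$. Together with \eqref{gtau}, this gives $J(u,\tau)\ge v(t,\bx)-Cr$ for every $u$.\qed

\section{Optimality of the rates}\label{sec:sharp}
We prove Theorem~\ref{thm:sharp}. In all the examples $a=f=0$, and a maximum over the empty set is $0$.

\begin{proof}[Proof of i)]
Let $U=\{-1,1\}$, $dX^1=dW^1$ and $dX^2=u\,dW^1$. For a path $\bx$, let $A_k$ be the increment of its first coordinate over the first half of $[t_k,t_{k+1}]$. Let $B_k$ and $B_k'$ be the increments of its two coordinates over the second half. Put
\[\beta_k:=A_k^+\wedge|B'_k-B_k|+A_k^-\wedge|B'_k+B_k|,\qquad\psi(s,\bx):=1\wedge\max_{t_{k+1}\le s}\beta_k.\]
The barrier is nonnegative, $8$-Lipschitz in $\bx$ and nondecreasing in $s$. Playing the sign of $A_k$ on each second half makes all the $\beta_k$ vanish. So $v(0,0)=0$.

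Under a sampled policy, $A_k$ is independent of $(B_k,B_k')$ given $\F_{t_k}$. One of $|B'_k\pm B_k|$ is at least $|B_k|$. With $\ell:=\frac12\sqrt{\log n/n}$ and large $n$, we get
\[\Prob[\beta_k\ge\ell|\F_{t_k}]\ge\Prob[A_k\ge\ell]\,\Prob[|B_k|\ge\ell]\ge n^{-2/3}.\]
Hence $J(u^\alpha,T)\ge\ell\big(1-(1-n^{-2/3})^n\big)\ge\ell/2$.
\end{proof}

\begin{proof}[Proof of ii) and iii)]
Let $d=1$ and $X=W$. In case iii), take $n:=\lceil2/\eps\rceil$. Let $\beta_k(\bx)$ be the value of $\bx$ at the midpoint of $[t_k,t_{k+1}]$ minus the average of its values at the endpoints. With $\ell$ as above, put
\[\psi(s,\bx):=\max_{t_{k+1}\le s}\big(\beta_k(\bx)\wedge\ell-\sqrt{s-t_{k+1}}\big)^+.\]
Assumption~\ref{ass:lip} holds. The variables $\beta_k(W)$ are independent and $N(0,h/4)$. Stopping at the end of the first step with $\beta_k\ge\ell$ shows that $v(0,0)\ge\ell(1-o(1))$.

Write $W=W^\circ+\sum_k\beta_k\mathsf e_k$, where $\mathsf e_k$ is the tent of height one over $[t_k,t_{k+1}]$. The process $W^\circ$ is independent of the $\beta_k$ and determines the samples. Give the stopper, from the start, the $\sigma$-field $\mathcal I:=\sigma(W^\circ)$ in case ii) and $\mathcal I:=\sigma(W^\circ,O)$ in case iii). Put $\mu_k:=\E[\beta_k|\mathcal I]$.

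In case ii), $\mu_k=0$. In case iii), the observation amounts to independent measurements of the $\beta_k$ with noise variance $3\eps^2/h$. Then $\mu_k$ is a centered Gaussian with variance at most $h^3/(48\eps^2)\le h/192$. In both cases $\Prob[\max_k\mu_k>\ell/4]\le n^{-1/2}$.

Each $\beta_k-\mu_k$ is independent of $\mathcal I$ and exceeds $\ell/4$ with probability at most $n^{-1/32}$. At an $\mathcal I$-measurable time $\tau$, only indices with $0\le\tau-t_{k+1}<\ell^2$ contribute to $\psi$, and there are at most $1+\log n$ of them. Therefore
\[\E[\psi(\tau,W)]\le\ell/2+\ell\big(n^{-1/2}+(1+\log n)n^{-1/32}\big).\]
The loss is at least $\ell/3$ for large $n$.
\end{proof}

\begin{proof}[Proof of iv)]
Let $n:=\lceil10/(\eps\sqrt{\log(1/\eps)})\rceil$, $\ell:=\sqrt h$, $U=\{0,1\}$ and $dX=u\,dW$ with $d=1$. Put
\[\psi(s,z):=\big(\ell-\big||z|-\ell\big|\big)^+\ \text{ for }s<1,\qquad\psi(1,z):=\ell\wedge(2\ell-|z|)^+.\]
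Assumption~\ref{ass:lip} holds. Stopping when $|X|$ reaches $\ell$, or at time $1$ if it never does, always earns $\ell$. So $v(0,0)=\ell$.

Fix $\tau^F\in\T^F_0$, and let $\mathsf P_0$ be the law of the observation for $u\equiv0$. For some $k$, the event $A:=\{t_k\le\tau^F<t_{k+1}\}$ has $\mathsf P_0[A]\le1/n$. Let $u:=\one_{[t_k,t_{k+1})}$, and let $\mathsf P_1$ be the law of $O^u$. By Girsanov's theorem and convexity, the relative entropy of $\mathsf P_1$ with respect to $\mathsf P_0$ up to time $t_{k+1}$ is at most
\[\frac1{2\eps^2}\E\int_{t_k}^{t_{k+1}}X_s^2ds=\frac{h^2}{4\eps^2}\le\frac{\log(1/\eps)}{400}.\]
Restricting the two laws to $\{A,A^c\}$ shows that this entropy is at least $\mathsf P_1[A]\log n-\log2$. Hence $\mathsf P_1[A]\le1/100$ for small $\eps$.

Under $u$, the reward is zero if the stopper acts before $t_k$. It is also zero if the stopper acts at or after $t_{k+1}$ and $|X_{t_{k+1}}|\ge2\ell$. Since $\Prob[|X_{t_{k+1}}|\ge2\ell]>4/100$, we get $J(u,\tau^F(O^u))\le0.97\,\ell$. Finally, $\ell$ is of order $\eps^{1/2}(\log(1/\eps))^{1/4}$.
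\end{proof}

\end{document}
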